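# Global Convergence of the Fixed-Penalty Linearized Lagrangian Method Is Undecidable for Linearly Constrained Nonconvex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-loop Lagrangian method with a fixed penalty and constant or normalized dual steps. It includes the linearized augmented Lagrangian method and Kim's "false penalty" method without step decay. For every positive rational choice of its parameters, we prove that no algorithm can decide whether the method converges from all starting points on a given nonconvex quadratic program. This holds in a fixed dimension, with a compact box, two independent linear equalities, Slater's condition, and any prescribed margin in the step-size condition. The globally convergent instances are not even recursively enumerable, so no verifiable sufficient condition captures them all. The same holds for two-block ADMM when the range of the last block has codimension two. We also construct one instance on which it is undecidable whether a given rational start ever leads to an $\epsilon$-KKT pair. All results concern exact arithmetic.

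## 1. Introduction

Consider the linearly constrained quadratic program (LCQP)

$$
\min_{x\in\mathbb R^n}\ f(x):=\tfrac12x^\top Qx+q^\top x\quad\text{s.t.}\quad Ax=b,\quad x\in X, \tag{1}
$$

where $Q$ is symmetric and possibly indefinite, and $X$ is a compact box. This is a basic case of linearly constrained nonconvex composite optimization.

The simplest Lagrangian methods for (1) alternate one projected gradient step with one multiplier step and keep the penalty fixed. The standard convergence proofs control the multiplier through a smooth block whose constraint matrix has a sufficiently large range. The box removes this control. Much work has therefore sought a replacement for the range, or surjectivity, assumption.

Kim [6] proposed that none is needed: a step size computed from the Lipschitz constant, the penalty and $\|A\|$ should suffice, provided the dual steps are normalized and decay geometrically. The decay invalidates this claim (Proposition 1). However, the successful experiments in [6] use the decay ratio $1-10^{-7}$, so they run nearly the method without decay. This raises the question of which instances that method solves from every starting point.

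We show that this set of instances has no algorithmic description.

### 1.1. Related Work

Li and Pong [8] and Wang, Yin and Zeng [15] proved convergence of nonconvex ADMM under surjectivity or range conditions. Other positive results modify the method or restrict its parameters. Kong, Melo and Monteiro [7] use inner loops and increasing penalties. Zhang and Luo [17, 18] add a slowly moving proximal center whose step depends on an error-bound constant. Lin, Yang, Chen and Ma [9] recently proved convergence of ADMM with two nonsmooth blocks under a subtransversality condition, for penalties above an instance-dependent threshold.

On the negative side, explicit cycles are known for many methods; see Goujaud, Dieuleveut and Taylor [5] and Xu and Wang [16]. Such examples refute particular convergence conditions. They leave open whether a better condition could be exact.

Our construction draws on the theory of analog computation. Siegelmann and Sontag [12] simulated Turing machines by saturated linear networks. Šíma, Orponen and Antti-Poika [13] showed that symmetric networks suffice when an external oscillator is supplied. We borrow their idea of using a clock to impose a direction on symmetric connections. Andrade, Frongillo and Piliouras [1] proved Turing completeness of learning dynamics in games.

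The closest result is that of Blondel, Bournez, Koiran and Tsitsiklis [3], who proved that global convergence of general saturated linear systems is undecidable. It does not apply here: our primal matrix must be symmetric and close to the identity, and only two multipliers break the symmetry. Their reduction also associates convergence with halting. Ours associates it with non-halting, which is what excludes complete systems of convergence certificates.

### 1.2. Contributions

Fix any positive rational primal step, penalty and dual step. The instances below depend on this choice.

- We construct a computable family of LCQPs on which the method converges from every start exactly when a given counter machine does not halt (Theorem 1). Only four entries of $Q$ vary.
- Consequently, every verifiable sufficient condition misses infinitely many globally convergent instances. Infinitely many such instances have no semialgebraic merit function with sufficient decrease, even a discontinuous one (Corollary 1).
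- The undecidability extends to classical two-block ADMM with exact, strongly convex subproblems (Corollary 2).
- On one fixed LCQP, the time to reach an $\epsilon$-KKT pair has no computable bound, even over the rational starts from which the method converges (Theorem 2).

### 1.3. Outline of the paper

Section 2 fixes notation and recalls counter machines. Section 3 states the method. Section 4 establishes the properties of the building blocks, assembles the instances, and proves the main results. Section 5 concludes.

## 2. Preliminaries

We write $\Pi_X$ for projection onto $X$, $\mathcal N_X$ for its normal cone, $(\cdot)_+$ for the coordinatewise positive part, and $\mathbf e_i$ for a coordinate vector. A set is *recursively enumerable* (r.e.) if some algorithm accepts exactly its members, possibly running forever on other inputs.

**Definition 1 ($\epsilon$-KKT pair).** A pair $(x,\lambda)$ with $x\in X$ is an $\epsilon$-KKT pair of (1) if

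$$
\operatorname{dist}\big(0,\nabla f(x)+A^\top\lambda+\mathcal N_X(x)\big)\le\epsilon,\qquad \|Ax-b\|\le\epsilon .
$$

For $\epsilon=0$ it is a KKT pair.

**Definition 2 (Global convergence).** A method converges globally on an instance if, from every primal-dual starting point, its whole sequence converges to a KKT pair.

A *two-counter machine* has states $1,\dots,J$ and two nonnegative integer counters. It starts in state $1$ and halts in state $J$. Each state $i<J$ refers to a counter $c(i)$ and is of one of two types:

- An increment state increases that counter and moves to $\mathrm{next}(i)$.
- A test state moves to $\mathrm{zero}(i)$ if that counter is zero. Otherwise it decreases the counter and moves to $\mathrm{next}(i)$.

By Minsky [10, Chapter 14], there is such a machine for which

$$
\mathcal H:=\{j\in\mathbb N:\text{ the machine halts when started with counters }(j,0)\}
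$$

is r.e. but undecidable. Thus $\mathbb N\setminus\mathcal H$ is not r.e. We fix this machine.

The *code* of a configuration in state $i$ is $(\mathsf S,\mathsf E,\mathsf C)\in\mathbb R^{2J+2}$, where $\mathsf S=\mathbf e_i$, $\mathsf E=0$, and $\mathsf C$ lists the counters. Let $W'$ be the linear map that keeps $\mathsf S$ and $\mathsf C$, sets $\mathsf E_i=\mathsf S_i-\mathsf C_{c(i)}$ for test states, and sets $\mathsf E_i=0$ otherwise. Let $W''$ be the linear map

$$
(\mathsf S,\mathsf E,\mathsf C)\mapsto\Big(\sum_{i<J}(\mathsf S_i-\mathsf E_i)\mathbf e_{\mathrm{next}(i)}+\sum_{i\text{ test}}\mathsf E_i\mathbf e_{\mathrm{zero}(i)},\ \ 0,\ \ \mathsf C+\sum_{i<J}\pm(\mathsf S_i-\mathsf E_i)\mathbf e_{c(i)}\Big),
$$

with sign $+$ for increment states and $-$ for test states.

After applying $(W'\cdot)_+$ to a code, $\mathsf E_i=1$ if the machine is in test state $i$ and the tested counter is zero, and $\mathsf E_i=0$ otherwise. Hence the positively homogeneous map

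$$
y\mapsto\big(W''(W'y)_+\big)_+ \tag{2}
$$

performs one machine step.

## 3. The Fixed-Penalty Lagrangian Method

### 3.1. Algorithm

**Algorithm 1.** Given $\eta,\rho,\delta>0$, $x_0\in X$ and $\mu_0$, compute for $k=0,1,\dots$

$$
\begin{aligned}
\lambda_k&=\mu_k+\rho(Ax_k-b),\\
x_{k+1}&=\Pi_X\big[x_k-\eta(\nabla f(x_k)+A^\top\lambda_k)\big],\\
\mu_{k+1}&=\mu_k+\tau_k(\lambda_k-\mu_k).
\end{aligned}
$$

The dual step follows either the *constant rule* $\tau_k=\delta$ or the *normalized rule* $\tau_k=\delta/(1+\|\lambda_k-\mu_k\|^2)$.

Take the constant rule with $\delta=1/2$ and $\rho=2\beta$, and put $\pi_k=\mu_k+\beta(Ax_k-b)$. Then Algorithm 1 becomes

$$
x_{k+1}=\Pi_X\big[x_k-\eta\big(\nabla f(x_k)+A^\top(\pi_k+\beta(Ax_k-b))\big)\big],\qquad \pi_{k+1}=\pi_k+\beta(Ax_{k+1}-b). \tag{3}
$$

This is the linearized augmented Lagrangian method, which is also the primal-dual splitting of Condat [4] applied to (1).

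**Definition 3 (Regular instance).** Given $\eta,\rho,c>0$, an instance of (1) is $c$-regular if its data are rational, $A$ has full row rank, some interior point of $X$ is feasible, and

$$
\eta\big(\|Q\|+3\rho\|A\|^2\big)<c .
$$

For $c\le1$, such an instance satisfies all assumptions on the problem and on $\eta$ in [6].

### 3.2. Summable Dual Steps

The method of [6] uses the normalized rule with $\delta$ replaced by $\delta_0r^k$, where $r<1$. Its perturbation variable $z_k$ does not affect the other iterates. The following example explains why we take $r=1$.

**Proposition 1.** For every choice of $\eta,\rho,\delta_0>0$, $r\in(0,1)$ and $\mu_0\in\mathbb R$, there is a one-dimensional linear program with a KKT pair on which the method of [6] converges to an infeasible point.

*Proof.* Minimize $qx$ subject to $x=0$ and $x\in[-1,1]$. The pair $(0,-q)$ is KKT. Since $|\mu_{k+1}-\mu_k|\le\delta_0r^k/2$, for $k\ge1$ we have

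$$
|\lambda_k|\le M:=|\mu_0|+\frac{\delta_0}{2(1-r)}+\rho .
$$

If $q\ge M+1$, then $x_k$ reaches $-1$ in finitely many steps and stays there. ∎

The step that fails in [6] is the asserted inequality $\|z_{k+1}\|\le\alpha\|z_{k+1}-z_k\|$. In this example $z_k$ is eventually a nonzero constant.

## 4. Convergence Analysis

One multiplier will produce a damped oscillation. It clocks a simulation of the machine at geometrically decreasing amplitude, so an infinite computation is a convergent sequence. The halting state triggers a large pulse, driven by the second multiplier.

An arbitrary starting point can trigger a false pulse. We therefore make each pulse erase the simulation. Afterwards, the simulation either restarts correctly or remains empty. Infinitely many pulses are then possible only if the machine halts.

Fix rational $\eta,\rho,\delta,c>0$ and a rational $\kappa$ with $0<\kappa<\min\{1/100,c/12\}$. The remaining constants are chosen in the order

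$$
D,\ \gamma,\ \omega,\ \varepsilon,\ \chi,\ T,\ \sigma',\ \iota,\ B,\ \varpi .
$$

Each may depend on its predecessors, and none depends on the input $j$.

### 4.1. Key Properties of the Building Blocks

The first block is a damped oscillator with an exactly periodic zero pattern.

**Lemma 1 (Clock).** There are an odd $D\ge5$, numbers $1-\kappa<\gamma<\theta_1<\theta_2<1$, and a nonempty proper cyclic interval $Z\subset\mathbb Z_D$ beginning at $0$ with the following property. For all sufficiently small $\omega>0$, there are $a\in(1-\kappa,1)$, $\sigma\in(0,\kappa\min\{1,\delta\})$, $\varepsilon_0\in(0,1/2)$, a norm $N$ on $\mathbb R^2$, and a point $(p^\circ,m^\circ)$ with $1/2\le N(p^\circ,m^\circ)\le1$ such that:

(a) $|p|\le N(p,m)$ and $N(ap-m,m+\sigma p)\le\theta_2N(p,m)$ for all $(p,m)$.

(b) Suppose that $(p_0,m_0,g_0)=(p^\circ,m^\circ,0)$ and

$$
p_{k+1}=ap_k-m_k+\omega g_k+e^1_k,\quad m_{k+1}=m_k+\sigma p_k+e^2_k,\quad g_{k+1}=(\gamma g_k+\omega p_k+e^3_k)_+,
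$$

where $|e^i_k|\le\varepsilon_0N_k$ and $N_k:=N(p_k,m_k)$. Then $\theta_1N_k\le N_{k+1}\le N_k$. Moreover, $g_k=0$ if $k\bmod D\in Z$, and $\varepsilon_0N_k\le g_k\le N_k$ otherwise.

The numbers $\gamma,\omega,a,p^\circ,m^\circ$ and $\sqrt{\sigma/(\delta\eta\rho)}$ can be taken rational.

*Proof.* Take $D$ odd and so large that $\varphi:=2\pi/D\le\kappa\min\{1,\delta\}/4$. Put $\theta=1-\varphi$ and $\zeta_0=\theta \mathrm e^{\mathrm i\varphi}$. For $\zeta$ near $\zeta_0$, set

$$
a=2\operatorname{Re}\zeta-1,\qquad\sigma=|1-\zeta|^2 .
$$

At $\zeta_0$ we have $2\varphi\le1-a\le3\varphi$, $\sigma\le2\varphi^2$ and $a+\sigma=\theta^2$.

The map $(p,m)\mapsto(ap-m,m+\sigma p)$ has eigenvalues $\zeta,\bar\zeta$. It is therefore multiplication by $\zeta$ in a real-linear complex coordinate $z$ with $\operatorname{Re}z=p$. Put $N=|z|$, and let $z^*\ne0$ be the coordinate of $(1,0)$. These objects depend smoothly on $\zeta$. With $g=\omega\tilde g$, the system without errors reads

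$$
z_{k+1}=\zeta z_k+\omega^2z^*\tilde g_k,\qquad \tilde g_{k+1}=(\gamma\tilde g_k+\operatorname{Re}z_k)_+ . \tag{4}
$$

*Step 1: the pattern at $\omega=0$.* Let $\zeta=\zeta_0$, $z_0=\mathrm e^{\mathrm i\psi}$ and $1-2\varphi<\gamma<\theta$. Then $G_k=\tilde g_k/\theta^k$ satisfies

$$
\theta G_{k+1}=\big(\gamma G_k+\cos(\psi+k\varphi)\big)_+ . \tag{5}
$$

This recursion is contractive. It has a unique $D$-periodic solution $G_k(\psi)$, which is continuous in $\psi$.

The solution has positive terms. It also has zeros, since otherwise summing (5) over a period gives $(\theta-\gamma)\sum G_k=0$. A zero can be followed by a positive term only where the cosine passes from a nonpositive value to a positive one. This happens once per period, so the zeros form a proper cyclic interval.

Call $\psi$ *strict* if no argument of the positive part in (5) vanishes. Each argument has the form

$$
\operatorname{Re}\Big(\mathrm e^{\mathrm i(\psi+k\varphi)}\sum_{l=0}^{L}(\gamma/\zeta_0)^l\Big),\qquad 0\le L<D .
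$$

The geometric sum is nonzero. Hence all but finitely many angles modulo $2\pi$ are strict.

*Step 2: an attracting angle.* With $z^*$ evaluated at $\zeta_0$, define

$$
\Omega(\psi)=\operatorname{Im}\Big(\frac{z^*}{\zeta_0}\sum_{k=0}^{D-1}\mathrm e^{-\mathrm i(\psi+k\varphi)}G_k(\psi)\Big).
$$

This function is continuous. It has period $\varphi$, because $G_k(\psi+\varphi)=G_{k+1}(\psi)$.

Near a strict angle, let the positive terms have indices $k_1+1,\dots,k_2$. Solving (5) shows that $\Omega(\psi)$ is a constant plus $\operatorname{Im}(P(\gamma)\mathrm e^{-2\mathrm i\psi})$, where

$$
P(\gamma)=\frac{z^*}{2\theta\zeta_0}\sum_{k_1\le l<k\le k_2}(\gamma/\theta)^{k-1-l}\mathrm e^{-\mathrm i(k+l)\varphi}.
$$

The leading coefficient of $P$ consists of one nonzero term. Only finitely many such polynomials can occur, so we can choose a rational $\gamma$ that is a root of none. Fix $\theta_1\in(\gamma,\theta)$ and $\theta_2\in(\theta,1)$.

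Now $\Omega$ is periodic, piecewise smooth and nonconstant. Thus $\Omega'<0$ on a compact interval $I$ of strict angles, with midpoint $\psi_0$. After shifting $I$ by a multiple of $\varphi$, the common zero set $Z$ begins at $0$.

*Step 3: locking.* Choose $\zeta=\zeta_0\exp(-\mathrm i\omega^2\Omega(\psi_0)/D)$. Start (4) at $z_0=\mathrm e^{\mathrm i\psi}$ and $\tilde g_0=0$, with $\psi\in I$. For $D$ steps the orbit is within $O(\omega^2)$ of the orbit in Step 1, uniformly in $\psi$. It therefore has the same strict sign pattern, and $\tilde g_D=0$. Moreover,

$$
\arg z_D=\psi+\omega^2\big(\Omega(\psi)-\Omega(\psi_0)\big)+O(\omega^4)\pmod{2\pi}.
$$

For small $\omega$ this angle lies in the interior of $I$. Throughout the period, $|z_{k+1}|/|z_k|=\theta+O(\omega^2)$ and $g_k=O(\omega)|z_k|$.

Fix such an $\omega$. By compactness of $I$, these properties persist under sufficiently small relative errors. Positive homogeneity and induction over periods give (b) for any start with argument in $I$, and we choose a rational one. Finally, arbitrarily small changes of $a$ and $\sigma$ can be absorbed in the errors after decreasing $\varepsilon_0$. This gives the rationality claim. ∎

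We next attach the machine to the clock. Let $\xi$ consist of scalars $p,w,g^0,\dots,g^{2D-1}$ and *layers* $y^t\in\mathbb R^{2J+2}$, $t\in\mathbb Z_D$. Put $W_2=W'$, $W_3=W''$, and $W_t=I$ otherwise. Write $y^{\rm halt}$ for the coordinate $\mathsf S_J$ of $y^2$.

Define a symmetric matrix $\Lambda$ whose diagonal is $a$ at $p$ and $\gamma$ elsewhere. Its other nonzero entries, together with their transposes, are as follows.

| Coordinates | Entry |
|---|---|
| $p$ and $g^0$ | $\omega$ |
| $g^0$ and $w$ | $\varepsilon$ |
| $w$ and $g^i$, $i\ge1$ | $\varepsilon^{2i-1}$ |
| $g^{i-1}$ and $g^i$ | $-\varepsilon$ |
| each of $g^{2i},g^{2i+1}$ and each coordinate of $y^{2i+1}$, $0\le i<D$ | $-\varepsilon$ |
| block $(y^{t+1},y^t)$ | $\varepsilon W_t$ |

Let $Z_0=Z$ and $Z_i=(\mathbb Z_D\setminus Z_{i-1})+1$. Define $\xi^\circ$ by $p=p^\circ$, $w=\varepsilon$, and zero layers, with $g^i=0$ if $0\in Z_i$ and $g^i=\varepsilon^{2i}$ otherwise.

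**Lemma 2 (Simulation).** Let $\varepsilon>0$ be sufficiently small. Starting at $(\xi^\circ,m^\circ)$, iterate

$$
\xi_{k+1}=[\Lambda\xi_k-m_k\mathbf e_p]_\oplus,\qquad m_{k+1}=m_k+\sigma_kp_k,\qquad|\sigma_k-\sigma|\le\varepsilon,
$$

where $[\cdot]_\oplus$ takes the positive part of every coordinate except $p$. Make two modifications before taking positive parts:

- In the first step, add errors of size at most $\varepsilon^{4D}$ to $m$ and to the coordinates outside the layers.
- In the second step, add to $y^2$ a positive multiple of the initial code for input $j$, of maximum norm at most $\varepsilon^{4D+1}$.

Then the sequence is bounded independently of $j$ and of these modifications. Moreover, $y^{\rm halt}_k>0$ for some $k$ if and only if $j\in\mathcal H$.

*Proof.* Write $w=\varepsilon\hat w$, $g^i=\varepsilon^{2i}\hat g^i$ and $y=\varepsilon^{4D}\hat y$. Apart from the modifications, the updates are

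$$
\begin{aligned}
g^0_{k+1}&=(\gamma g^0_k+\omega p_k+\cdots)_+,\\
\hat w_{k+1}&=(\gamma\hat w_k+g^0_k+\cdots)_+,\\
\hat g^i_{k+1}&=(\gamma\hat g^i_k+\hat w_k-\varepsilon^{-1}\hat g^{i-1}_k+\cdots)_+\qquad(i\ge1),\\
\hat y^t_{k+1}&=\big(\gamma\hat y^t_k+\varepsilon W_{t-1}\hat y^{t-1}_k+\varepsilon W_t^\top\hat y^{t+1}_k-\Gamma^t_k\mathbf 1\big)_+ .
\end{aligned}
$$

Each omitted term is linear in the scaled state with coefficients $O(\varepsilon)$. The omitted term for $\hat w$ is nonnegative. For $t=2i+1$, the quantity $\Gamma^t$ is a linear combination of $\hat g^{2i}$ and $\hat g^{2i+1}$ with both coefficients at least $1/\varepsilon$.

Put $c_1=\varepsilon_0\gamma^D$, $C_1=2/(\theta_1-\gamma)$ and $C_2=(C_1+1)/(\theta_1-\gamma)$. We prove the following by induction, reading phases modulo $D$:

1. $c_1N_k\le\hat w_k\le C_1N_k$.
2. $\hat g^i_k=0$ if $k\in Z_i$, and $c_1N_k/2\le\hat g^i_k\le C_2N_k$ otherwise.
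3. Only layer $k$ can be nonzero at time $k$, and $\|\hat y_k\|_\infty\le N_k$.

These hold at time zero. If they hold through time $k$, the omitted terms and errors are $O(\varepsilon)N_k$. Lemma 1 then applies to $(p,m,g^0)$ through time $k+1$.

The upper bound in item 1 follows from $\hat w_{k+1}\le(\gamma C_1+2)N_k=\theta_1C_1N_k$. For the lower bound, $\hat w_1\ge1/2$, and subsequently $\hat w_{k+1}\ge\gamma\hat w_k+g^0_k$. The sequence $N_k$ is nonincreasing, and $g^0_k\ge\varepsilon_0N_k$ at least once in every $D$ steps. This proves item 1.

If $\hat g^{i-1}_k>0$, its coefficient $-1/\varepsilon$ forces $\hat g^i_{k+1}=0$. Otherwise,

$$
c_1N_k/2\le\hat g^i_{k+1}\le(\gamma C_2+C_1+1)N_k=\theta_1C_2N_k .
$$

This proves item 2.

Since $Z$ is a proper cyclic interval beginning at $0$, we have $Z_{2i}\cap Z_{2i+1}=\{2i\}$. As $D$ is odd, $2i$ runs through all residues. Thus $\Gamma^{k+1}_k=0$, while $\Gamma^t_k\ge c_1N_k/(2\varepsilon)$ for every other $t$. All layers except $k+1$ are set to zero and, apart from the loading step,

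$$
y^{k+1}_{k+1}=\varepsilon\,(W_ky^k_k)_+
$$

holds exactly. This proves item 3; the loaded vector satisfies it by hypothesis.

By (2), until the machine halts, $y^2_{2+iD}$ is a positive multiple of its code after $i$ steps. Layer $2$ vanishes at all other phases. The conclusions follow. ∎

The last block produces pulses. It has the form

$$
v_{k+1}=\Pi_{[0,1]}\big[(1+\kappa)v_k-\nu_k+d_k\big],\qquad \nu_{k+1}=\nu_k+\sigma'_k(v_k-d'_k). \tag{6}
$$

**Lemma 3 (Pulses).** Given $T$, for every sufficiently small $\sigma'>0$ there is $\iota>0$ with the following property. Suppose that $d_k,d'_k\in[0,\iota]$, $|\sigma'_k-\sigma'|\le\iota$, and $d_{k+1}=0$ whenever $v_k\le1/4$.

(a) If $v_k>0$ and $\nu_k\le\kappa v_k/2$, then $v$ rises monotonically to $1$ and stays there for at least $T$ steps. Until it reaches $1$, it satisfies $\nu\le\kappa v/2$. The hypothesis holds whenever $k\ge2$ and $v_{k-1}=0<v_k$.

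(b) If $v_k=1$ with $k\ge1$, then $v$ eventually leaves $1$ and falls strictly to $0$. Throughout the fall, including its endpoint, $|\nu-\kappa|\le\kappa/100$. Each step of the fall that does not end at $0$ has length within $\kappa/50$ of $\kappa(1-v)$.

(c) If $0<v_k<1$ for all large $k$, then $v_k\le1/4$ for all large $k$. If $d'_k$ is also eventually constant, so is $(v_k,\nu_k)$.

(d) If $\nu_0=0$, then $|\nu_k|\le1$ for all $k$.

*Proof.* Take $\sigma'\le\kappa^2/8$ and $\iota\le\sigma'/32$.

(a) The hypothesis gives

$$
v_{k+1}\ge\min\{1,(1+\kappa/2)v_k\},\qquad \nu_{k+1}\le\nu_k+2\sigma'v_k\le\tfrac\kappa2(1+\kappa/2)v_k .
$$

It therefore persists until $v$ reaches $1$, when $\nu\le\kappa/2+2\sigma'$. The value $1$ is retained while $\nu\le\kappa$. For small $\sigma'$, this lasts at least $T$ steps.

Suppose $v_{k-1}=0<v_k$. Then $\nu_{k-1}<d_{k-1}\le\iota$. If $v_{k-2}>1/4$, the drop to zero would imply $\nu_{k-1}\ge\nu_{k-2}>1/4$, a contradiction. Thus $d_{k-1}=0$ and $\nu_k\le\nu_{k-1}<0$.

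(b) While $v\ge1/4$, the multiplier increases by at least $\sigma'/16$ per step. Hence $v$ leaves $1$. Let $k$ be the last index of its stay. From $v_k=1>v_{k+1}$ we obtain $\kappa<\nu_k\le\kappa+\iota+2\sigma'$.

While $v\ge1/4$, its unprojected decrease at time $k+i$, $i\ge1$, is at least $i\sigma'/16-\iota\ge i\sigma'/32$. Thus $v<1/4$ after $O(1/\sqrt{\sigma'})$ steps. During these steps and the next $\lceil1/\kappa\rceil$,

$$
|\nu-\kappa|=O(\sqrt{\sigma'}+\sigma'/\kappa)\le\kappa/100 .
$$

This gives the step lengths. Below $1/4$ the unprojected decrease exceeds $\kappa/2$, so $v$ reaches zero within this time.

(c) Eventually the projection is inactive, and $\mathbf v_k=(v_k,\nu_k)$ is bounded. Both eigenvalues of

$$
\begin{pmatrix}1+\kappa&-1\\ \sigma'&1\end{pmatrix}
$$

exceed $1$. For small $\iota$, the inverses of the matrices with $\sigma'_k$ in place of $\sigma'$ contract a common norm by a factor $\vartheta<1$. In that norm,

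$$
\|\mathbf v_k\|\le\vartheta\|\mathbf v_{k+1}\|+O(\iota).
$$

Iteration and boundedness give $\|\mathbf v_k\|=O(\iota)$. Hence eventually $v_k\le1/4$ and $d_k=0$. If $d'_k$ is eventually a constant $d'$, the same argument applied to $\mathbf v_k-(d',\kappa d')$ shows that this difference vanishes.

(d) Each step changes $\nu$ by at most $2\sigma'$. While $\nu\ge1/2$, the variable $v$ reaches $0$ within three steps and $\nu$ stops increasing. While $\nu\le-1/2$, we have $v\ge1/2$ after one step and $\nu$ stops decreasing. ∎

### 4.2. The Instances

The primal variable is $x=(\xi,v,R,\ell,s,u)$. The variable $R$ resets the simulation, $\ell$ loads the input, $s$ amplifies the halting signal, and $u$ passes that signal to the second constraint.

Put $\bar s=\kappa B/4$ and $\bar u=\kappa\bar s/4$. The box is given by

$$
p\in[-B,B],\quad v\in[0,1],\quad R\in[0,B],\quad \ell\in[0,\kappa\varpi/40],\quad s\in[0,\bar s],\quad u\in[0,\bar u],
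$$

with every other coordinate of $\xi$ in $[0,B]$.

Let $\xi^{\rm in}$ equal $-1$ on the layers and agree with $\xi^\circ-\Lambda\xi^\circ+m^\circ\mathbf e_p$ elsewhere. Let $Y_j$ be $\varpi^2/(j+1)$ times the initial code for input $j$, placed in layer $2$. Consider the following iteration, in which $\Pi$ projects each coordinate onto its interval:

$$
\begin{aligned}
\xi^+&=\Pi\big[\Lambda\xi-m\mathbf e_p+\chi R\,\xi^{\rm in}+\ell Y_j+\tfrac\kappa2s\,\mathbf e_{\rm halt}\big],\\
v^+&=\Pi\big[(1+\kappa)v-\nu+\kappa R+\varpi\ell\big],\\
R^+&=\Pi\big[R+\kappa(v-\tfrac12+\tfrac\kappa{20})-\kappa\ell-\kappa s+\chi\langle\xi^{\rm in},\xi\rangle+\chi p^\circ m\big],\\
\ell^+&=\Pi\big[\ell+\varpi(v-\tfrac12+\tfrac{3\kappa}4)-\kappa R+\langle Y_j,\xi\rangle\big],\\
s^+&=\Pi\big[(1+\kappa)s+\kappa u-\kappa R+\tfrac\kappa2y^{\rm halt}\big],\\
u^+&=\Pi\big[u+\kappa(s-\bar s/2)+\bar u\nu\big],\\
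m^+&=m+\sigma_k(p-\chi p^\circ R),\qquad \nu^+=\nu+\sigma'_k(v-\bar uu).
\end{aligned} \tag{7}
$$

Take all coefficients rational. Choose $\sigma=\delta\eta\rho\alpha_1^2$ and $\sigma'=\delta\eta\rho\alpha_2^2\le\kappa\delta$ with rational $\alpha_1,\alpha_2>0$. Define

$$
Ax=\big(\alpha_1(p-\chi p^\circ R),\ \alpha_2(v-\bar uu)\big),\qquad b=0 .
$$

The couplings between primal variables in (7) are symmetric. Without the multiplier terms, the arguments of $\Pi$ therefore equal $x-H_jx-\eta q$ for a symmetric matrix $H_j$ and a fixed vector $q$. Set

$$
Q_j=H_j/\eta-\rho A^\top A .
$$

Then (7) is exactly Algorithm 1 on (1) with $Q=Q_j$, under the substitutions

$$
m=\eta\alpha_1\mu^{(1)},\quad \nu=\eta\alpha_2\mu^{(2)},\quad \sigma_k=\sigma\tau_k/\delta,\quad\sigma'_k=\sigma'\tau_k/\delta .
$$

For small $\omega,\varepsilon,\chi,\varpi$, every absolute row sum of $H_j$ is at most $4\kappa$. The rows of $A$ are orthogonal, and $\eta\rho\|A\|^2\le2\kappa$. Hence $\eta(\|Q_j\|+3\rho\|A\|^2)\le12\kappa<c$. Taking $R=B/2$ and $u=\bar u/2$ gives interior feasible points. Thus the instances are $c$-regular.

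The analysis below only requires $\tau_k$ to depend continuously on $x_k$ and to be so close to $\delta$ that $|\sigma_k-\sigma|\le\varepsilon$ and $|\sigma'_k-\sigma'|\le\iota$. To ensure this for the normalized rule, we finally multiply $X,q,b$ by a small positive rational. This makes $\|Ax-b\|$ uniformly small on $X$. Dividing the iterates by the same number restores (7), so we continue to use its coordinates.

**Lemma 4 (Settling).** Every sequence generated by (7) has an index $k_0$ from which on $N(p_k,m_k)\le B/2$ and the projection of $p$ is inactive. If $N(p_0,m_0)\le B/2$, one can take $k_0=0$.

After $k_0$, while $(R,\ell,s)$ is constant, $(\xi,m)$ approaches a point determined by that constant. The rate is geometric and independent of $B$. For $(R,\ell,s)=(B,0,0)$, the point is $\chi B(\xi^\circ,m^\circ)$.

*Proof.* If $m_k>3B$, then $p_{k+1}=-B$, and $m$ decreases by a fixed amount at the following step. The case $m_k<-3B$ is symmetric. Since the increments of $m$ are smaller than $B$, the pair $(p,m)$ visits $\mathcal C=[-B,B]\times[-3B,3B]$.

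Consider first the limiting system with $\omega=\chi=0$ and $\zeta=\zeta_0$:

$$
p_{k+1}=\Pi_{[-B,B]}(ap_k-m_k),\qquad m_{k+1}=m_k+\sigma p_k .
$$

The projection inequality and $a+\sigma=\theta^2$ give $p_{k+1}^2+m_{k+1}p_{k+1}\le\theta^2p_kp_{k+1}$. For $E_k=m_{k+1}^2/\sigma+\theta^2p_k^2$, it follows that

$$
E_{k+1}-E_k\le-(2-2\theta^2-\sigma)p_{k+1}^2 .
$$

The coefficient is positive. Hence $p_k\to0$, and then $m_k\to0$. By compactness, all orbits from $\mathcal C$ enter $\{N<B/4\}$ within a common number of steps.

On this time interval, the actual system is a uniformly small perturbation in units of $B$ when $\omega,\varepsilon,\chi$ are small. Its orbits thus enter $\{N\le B/2\}$. By Lemma 1(a), this set is invariant under the unprojected update. This proves the first assertion.

Now omit the projection of $p$ and hold $(R,\ell,s)$ fixed. Measure $(\xi,m)$ by the maximum of $N(p,m)$ and the absolute values of the other coordinates. In this norm, the update has Lipschitz constant at most $\theta_2+O(\omega+\varepsilon)<1$. Its unique fixed point satisfies $p=\chi p^\circ R$ and hence does not depend on $\sigma_k$. The last claim follows by substitution, using the definition of $\xi^{\rm in}$. ∎

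For small $B$ and $\varpi\le\kappa B/2$, the following rules hold for $k\ge k_0$.

- **(S1)** $R_{k+1}=B$ if $v_k\ge1/2$, and $R_{k+1}=0$ if $v_k\le1/2-\kappa/10$.
- **(S2)** $\ell_{k+1}=0$ if $v_k\le1/2-4\kappa/5$ or $R_k\ge\varpi/\kappa$. Also, $\ell_{k+1}>0$ if $R_k=0$ and $v_k>1/2-3\kappa/4$.
- **(S3)** $s_{k+1}=0$ if $R_k=B$. If $R_k=0$, then $s_{k+1}\ge\min\{\bar s,(1+\kappa)s_k+\kappa y^{\rm halt}_k/2\}$.
- **(S4)** If $|\nu_k|\le1$, then $u_{k+1}=0$ when $s_k=0$, and $u_{k+1}=\bar u$ when $s_k=\bar s$.

In (S1), the term involving $v$ has size at least $\kappa^2/20$ and all other terms are $O(B)$. Rule (S2) uses $0\le\langle Y_j,\xi\rangle\le\varpi^2B\le\kappa\varpi/40$. The other two rules follow directly from the box bounds.

By (S1) and (S2), Lemma 3 applies from time $k_0$, with $d=\kappa R+\varpi\ell$ and $d'=\bar uu$. A *pulse* is a rise as in Lemma 3(a), beginning no earlier than $k_0$, together with the subsequent stay and fall. Its *release time* $K$ is the first index of the fall with $v_K<1/2$. By Lemma 3(b),

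$$
\tfrac25\kappa\le v_k-v_{k+1}\le\tfrac35\kappa\qquad(k=K,K+1). \tag{8}
$$

**Lemma 5 (Restart).** A pulse with release time $K$ is followed by another pulse if and only if $j\in\mathcal H$ and $\ell_{K+2}>0$. Otherwise, $v$ remains zero after the fall. Moreover, $\ell_{K+2}>0$ if $v_K=1/2-\kappa/10$.

*Proof.* By (S1)–(S3), we have $(R,\ell,s)=(B,0,0)$ for at least $T-2$ consecutive times ending at $K$. By Lemma 4, the values of $(\xi,m)/(\chi B)$ at times $K$ and $K+1$ are as close to $(\xi^\circ,m^\circ)$ as we wish, provided $T$ is large. This choice of $T$ is independent of $B$.

At the equilibrium, the arguments of the layer projections are at most $-\chi B$. Together with (S2)–(S4), this gives the exact equalities

$$
y_{K+1}=0,\qquad \ell_{K+1}=s_{K+1}=u_{K+1}=0 .
$$

Until another pulse, (8), (S1) and (S2) give $R_k=0$ for $k\ge K+2$ and $\ell_k=0$ for $k\ge K+3$.

As long as $y^{\rm halt}$ stays zero, so do $s$ and $u$. In that case $v$ completes its fall and remains zero, with $\nu$ constant and close to $\kappa$.

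Suppose $\ell_{K+2}=0$. The variables $g^i$ and $R$ enter the layer updates with nonpositive coefficients. Thus all layers stay zero, whatever the clock does, and there is no further pulse.

Suppose $\ell_{K+2}>0$. By (S2), $R_{K+1}<\varpi/\kappa$, and again $y_{K+2}=0$. Divide $(\xi,m)$ by $\chi B$ and regard $K+1$ as time zero. For large $T$ and small $\varpi$, the first step and the load $\ell_{K+2}Y_j/(\chi B)$ satisfy the hypotheses of Lemma 2. For small $\chi$, the uniform bound in that lemma keeps the upper bounds of the box inactive. The lemma therefore describes the sequence until $y^{\rm halt}$ first becomes positive.

If $j\notin\mathcal H$, this never happens and there is no further pulse. If $j\in\mathcal H$, suppose there were no further pulse. Then eventually $v=0$ and $0\le\nu\le1$. Rules (S3) and (S4) give $s=\bar s$ and $u=\bar u$ after finitely many steps. This forces $\nu\to-\infty$, a contradiction.

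Finally, $v_K=1/2-\kappa/10$ implies $R_{K+1}=0$ and $v_{K+1}\ge1/2-7\kappa/10$. Rule (S2) then gives $\ell_{K+2}>0$. ∎

### 4.3. Main Results

**Theorem 1 (Undecidability of global convergence).** Fix rational $\eta,\rho,\delta,c>0$. There is a computable sequence of $c$-regular instances $\mathcal P_j$ of (1), with two equality constraints and the same $n,X,q,A,b$, such that the following holds for Algorithm 1 under either dual rule.

(a) If $j\notin\mathcal H$, the method converges globally on $\mathcal P_j$.

(b) If $j\in\mathcal H$, some start with $\mu_0=0$ generates a bounded sequence with $\limsup_k\|Ax_k-b\|>0$.

Consequently, the set of $c$-regular instances on which the method converges globally is not r.e., and in particular is undecidable.

*Proof.* Take the instances of Section 4.2. All their data are fixed rationals except $Y_j$, so the sequence is computable.

(a) Consider any start. Suppose first that $0<v_k<1$ for all large $k$. Lemma 3(c) gives $v_k\le1/4$ eventually, and hence $R_k=\ell_k=0$. By (S3), $s_k$ is eventually constant with value $0$ or $\bar s$. Also, $|\nu_k|=|(1+\kappa)v_k-v_{k+1}|\le1$, so $u_k$ is eventually constant by (S4). Lemma 3(c) now makes $(v_k,\nu_k)$ eventually constant.

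Otherwise, Lemma 3(b) shows that $v_k=0$ at arbitrarily late times. Any later departure from zero is a pulse, and by Lemma 5 it is the last one. Thus eventually $v_k=R_k=\ell_k=0$ and $s_k$ is constant. From then on $\nu_k$ is nonnegative and nonincreasing, so it converges. Its update gives $\sum_ku_k<\infty$, so $u_k\to0$.

In both cases, $(\xi_k,m_k)$ converges by Lemma 4. Since $\tau_k$ is bounded away from zero, the limit is feasible. Passing to the limit in the primal update shows that it is a KKT pair.

(b) Start with $v_0\in[0,1/4]$ and all other primal and dual coordinates zero. Then $k_0=0$. The sequence is bounded by Lemmas 3(d) and 4, and each iterate depends continuously on $v_0$. Define the continuous functions

$$
V_M(v_0)=\sum_{k<M}(v_k-v_{k+1})_+ .
$$

If time $M$ belongs to the $i$th fall, then $V_M=i-v_M$. The $i$th release time is therefore

$$
K_i=\min\{M:V_M>i-1/2\},
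$$

with $K_i=\infty$ if there is no $i$th pulse.

We construct intervals $I_i$ on which $K_i$ is finite and unbounded, with $\overline{I_{i+1}}\subset I_i$. The start $v_0=0$ is a fixed point, whereas every positive $v_0$ produces a pulse. By continuity of each $V_M$, we may take $I_1=(0,1/4]$.

Given $I_i$, choose $t',t''\in I_i$ and an integer $M$ with $K_i(t')<M<K_i(t'')$. By (8),

$$
V_M(t')\ge i-\tfrac12+\tfrac25\kappa,\qquad V_M(t'')\le i-\tfrac12 .
$$

Between these points there are $t_0,t_1$ such that

$$
V_M(t_0)=i-\tfrac12,\qquad V_M(t_1)=i-\tfrac12+\tfrac\kappa{10},
$$

and $V_M$ lies strictly between these values at intermediate points. By (8), $K_i=M$ on the segment joining $t_0$ and $t_1$, except at $t_0$.

Lemma 5 gives $\ell_{M+2}(t_1)>0$. At $t_0$ we have $R_{M+1}=B$, so (S2) gives $\ell_{M+2}=0$ near $t_0$. Let $t_2\ne t_0$ be the zero of $\ell_{M+2}$ on the segment that is closest to $t_1$. Let $I_{i+1}$ be the segment from $t_2$ to $t_1$, excluding $t_2$.

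By Lemma 5, $K_{i+1}$ is finite on $I_{i+1}$. At $t_2$ there is no further pulse, so $V_{M'}(t_2)\le i$ for every $M'$. Continuity implies that $K_{i+1}\to\infty$ as $v_0\to t_2$. This completes the induction.

The intervals have a common point by compactness. Its sequence has infinitely many pulses, and $|v-\bar uu|\ge1/2$ whenever $v=1$. This proves (b).

Finally, if the globally convergent instances were r.e., then so would be $\mathbb N\setminus\mathcal H$. ∎

Convergence proofs in this area usually rest on a merit function with sufficient decrease. Theorem 1 limits that approach as a whole.

**Corollary 1 (Incompleteness of certificates).** Fix the parameters and either dual rule in Theorem 1.

(a) Any algorithm that accepts only globally convergent instances fails to accept infinitely many globally convergent $\mathcal P_j$.

(b) For infinitely many globally convergent $\mathcal P_j$, there is no semialgebraic $\Psi:X\times\mathbb R^2\to\mathbb R$ that is bounded below on bounded sets and satisfies

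$$
\Psi(x^+,\mu^+)\le\Psi(x,\mu)-\|Ax-b\|^2\qquad\text{for all }(x,\mu).
$$

*Proof.* An r.e. subset of $\mathbb N\setminus\mathcal H$ must omit infinitely many of its elements. This gives (a).

For (b), fix the number of polynomials, their degrees, and the Boolean formula describing the graph of $\Psi$. The existence of real coefficients giving the stated properties is a first-order sentence over the reals. It is decidable by Tarski's theorem [14]. Enumerating the formats shows that the indices $j$ admitting such a $\Psi$ form an r.e. set.

Such a function forces $\sum_k\|Ax_k-b\|^2<\infty$ along every bounded sequence. By Theorem 1(b), these indices lie outside $\mathcal H$, and the first observation applies. ∎

The next result uses a standard lifting of linearized methods; see O'Connor and Vandenberghe [11] and [9, Lemma 4.1].

**Corollary 2 (Two-block ADMM).** Fix a rational penalty $\beta>0$. Consider classical ADMM, with exact block minimization and multiplier step $\beta$, on rational problems

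$$
\min_{x\in X,\;y}\ f(x)\quad\text{s.t.}\quad\begin{pmatrix}A\\C\end{pmatrix}x+\begin{pmatrix}0\\-I\end{pmatrix}y=0, \tag{9}
$$

where $f$ is quadratic, $X$ is a compact box, and $A$ has two rows. The globally convergent instances are not r.e. This holds even when both block matrices have full column rank and both subproblems are strongly convex.

*Proof.* Apply Theorem 1 with $\rho=2\beta$, $\delta=1/2$ and $\eta=c=1$. The rational matrix $I-Q_j-\beta A^\top A$ is positive definite. An $LDL^\top$ factorization and the four-square theorem give a computable rational $4n\times n$ matrix $C$ with

$$
\beta C^\top C=I-Q_j-\beta A^\top A .
$$

The two subproblems have Hessians $I$ and $\beta I$.

Let $\pi,\pi'$ be the multipliers of the two groups of constraints. The $y$-update is $y_{k+1}=Cx_{k+1}+\pi'_k/\beta$, and hence $\pi'_{k+1}=0$. From any start, therefore, $y_k=Cx_k$ and $\pi'_k=0$ for $k\ge2$. The remaining updates are then exactly (3). Conversely, every sequence of (3) lifts to an ADMM sequence. Thus ADMM converges globally if and only if $j\notin\mathcal H$. ∎

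In (9), the feasible set is compact and the objective of the last block is zero. The range condition of [15] fails because the range of the last block has codimension two.

We finish with the iteration count. Let $T(\epsilon)$ be the first $k$ for which $(x_k,\lambda_k)$ is an $\epsilon$-KKT pair, with $T(\epsilon)=\infty$ if there is none.

**Theorem 2 (No computable iteration bound).** Fix rational $\eta,\rho,\delta,c>0$. There are one $c$-regular instance with two equality constraints, a rational $\epsilon>0$, and a computable sequence of rational starts, indexed by $j$, such that under either dual rule:

(a) If $j\in\mathcal H$, Algorithm 1 converges to a KKT pair and $T(\epsilon)<\infty$.

(b) If $j\notin\mathcal H$, then $T(\epsilon)=\infty$.

In particular, no total computable function of the start bounds $T(\epsilon)$ over all rational starts from which the method converges.

*Proof.* Delete $R$ and $\ell$ from (7), and replace the second constraint by

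$$
\alpha_2\big(v-\bar u(\bar u-u)\big)=0 .
$$

The term $\bar u\nu$ in the $u$-update changes sign, and the constant $\rho A^\top b$ is absorbed in $q$. The instance is $c$-regular and independent of $j$. Lemma 3 applies with $d=0$ and $d'=\bar u(\bar u-u)$. Lemma 4, (S3) with $R=0$, and (S4) remain valid.

Start with $v=\nu=s=u=0$. For $(\xi,m)$, take $\chi B$ times the state at time $2$ in Lemma 2, computed with $\sigma_k=\sigma$, no errors, and a rational load for input $j$. By Lemma 3(d), $|\nu_k|\le1$ throughout.

(a) If $j\in\mathcal H$, then eventually $s=\bar s$ and $u=\bar u$, so $d'=0$. After completing at most one more pulse, $v$ stays zero and $\nu$ is constant. Lemma 4 gives convergence of the other variables. The projection optimality condition then shows that both KKT residuals tend to zero.

(b) If $j\notin\mathcal H$, then $s_k=u_k=0$ for all $k$. When $|v_k-\bar u^2|\ge\bar u^2/2$, the feasibility residual is at least $\alpha_2\bar u^2/2$.

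At all other times, $\bar u^2/2<v_k<1/4$, so time $k$ belongs to a rise or a fall. Lemma 3 gives $|\kappa v_k-\nu_k|\ge\kappa\bar u^2/4$. The $v$-component of $\nabla f(x_k)+A^\top\lambda_k$ is $(\nu_k-\kappa v_k)/\eta$, and $v_k$ is interior to its interval. The stationarity residual is therefore at least $\kappa\bar u^2/(4\eta)$.

Choose $\epsilon$ below both bounds, accounting for the final rescaling. A computable bound on $T(\epsilon)$ over the convergent starts would decide $\mathcal H$. ∎

## 5. Conclusions

For each positive rational choice of parameters, global convergence of the fixed-penalty linearized Lagrangian method is undecidable on box-constrained quadratic programs with two linear equalities. The same holds for two-block ADMM on the lifted programs (9). Bounded multipliers, Slater's condition and the Kurdyka–Łojasiewicz property do not remove the obstruction. Any verifiable replacement for the range assumption must leave out instances on which the method converges from every start.

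The instances depend on the parameters, so these results are consistent with guarantees for penalties above an instance-dependent threshold. The start in Theorem 1(b) comes from a compactness argument, and we do not claim that it is rational or typical. Without equality constraints, the method is projected gradient descent and converges whenever $\eta\|Q\|<1$ [2]. Our construction does not settle the case of exactly one equality constraint, or that of vanishing but nonsummable dual steps.
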